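# Chaotic seizure sequences at every ATP production rate in a strongly coupled neural mass model of ketogenic diet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eydam, Franović and Kang derived a three-dimensional mean-field model for quadratic integrate-and-fire neurons with an ATP-gated potassium current. We ask whether fast ATP production can exclude seizure-like dynamics in this model at all couplings. Let $\alpha$ be the channel conductance, $\tau$ the production time and $\epsilon$ the consumption per spike. Linear theory suggests that it can: $\alpha\tau\le1$ is exactly the condition under which no asynchronous state has an oscillatory instability, whatever the coupling and mean excitability. We prove that nevertheless no production rate is safe. For arbitrary fixed metabolic parameters and heterogeneity, any $N$, all sufficiently strong couplings and suitable mean excitabilities, every sequence from $\{1,\dots,N\}$ occurs as the numbers of population spikes in successive seizures. If $\alpha\tau<2$, and $n=1$ or $n$ is large, a rescaled return map for seizures with $n$ population spikes converges at strong coupling to the Hénon family with Jacobian $e^{-n\epsilon}$. This gives stable periodic seizures and, for a positive-measure set of excitabilities, chaotic attractors. The results are asymptotic in the coupling, and the attractors are obtained in narrow parameter windows.

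> In a model of ketogenic diet, firing drains a common supply of ATP, and a low supply opens potassium channels. This feedback can destabilize asynchronous firing and produce seizure-like oscillations. One might expect the oscillations to disappear once ATP is replenished quickly enough, and the instability does disappear at an explicit production rate. We show that a strongly coupled population can still seize beyond that rate. The ATP consumed during one collective spike can make up for the synchrony lost through heterogeneity. This balance supports seizures of arbitrarily varying length, and for fast production it also supports periodic and chaotic attractors.

## I. Introduction

Next-generation neural mass models describe infinite populations of quadratic integrate-and-fire neurons exactly by a few differential equations [2]. Eydam, Franović and Kang [1] added a metabolic feedback, motivated by the ketogenic diet, whose main control parameter is the ATP production time $\tau$. By numerical continuation at two coupling strengths, they found periodic seizure-like states born in Hopf bifurcations, and showed how changing $\tau$ can terminate them.

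Their treatment is adjusted to a given population. We ask whether some production rate protects *all* populations with given channel parameters, whatever their coupling and excitability. We find a sharp threshold, $\alpha\tau=1$, at and below which there are no Hopf bifurcations (Theorem 1). We then show that at every $\tau$, sufficiently strong coupling and suitable excitability produce a full shift of seizure sequences (Theorem 2). For $\alpha\tau<2$, which includes the whole range without Hopf bifurcations, they also produce periodic and chaotic attractors (Theorem 3).

Collective chaos has been observed numerically in related models with periodic forcing [2,3], delay [4] and quadratic spike-frequency adaptation [5]. Adaptation-induced bursting is studied in [6,7], and canard dynamics in [8,9]. We are not aware of an earlier proof of a horseshoe or a chaotic attractor in an autonomous, finite-dimensional model of this class.

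The closest mathematical precedents are Terman's horseshoes in a bursting neuron [10], which also use slow passage along a branch of saddles, and the horseshoes and strange attractors near inclination flips [11,12]. We borrow three standard tools: Shilnikov's boundary value problem [13], the summation of energy changes along multi-pulse orbits [14], and rescaling near a quadratic tangency [15,16]. The last step to chaotic attractors is a theorem of Berger [17].

The classical slow-fast results do not apply directly here, because none of the metabolic parameters is assumed small. The limiting homoclinic loop passes through infinite firing rate, and the ATP level drops there by a finite factor. The energy gained in this singular passage drives the dynamics.

Section II rewrites the model, and Sec. III treats its equilibria. Section IV reduces the strongly coupled dynamics to equations linking consecutive seizures. Section V solves these equations, and Sec. VI discusses the scope of the results.

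## II. Mean-field system

We measure the ATP concentration $C$ in units of its maximum and absorb that constant into $\epsilon$. Without external input, the model of [1] for the firing rate $r$ and mean voltage $v$ is

$$
\begin{aligned}
\dot r&=\Delta/\pi+(2v-\alpha/C)\,r,\\
\dot v&=\bar\eta-\pi^2r^2+v^2+Kr-\alpha v/C,\\
\dot C&=(1-C)/\tau-\epsilon rC,
\end{aligned}\tag{1}
$$

on $r>0$, $0<C<1$. Here $K$ is the coupling strength, $\bar\eta$ and $\Delta$ are the center and half-width of the excitability distribution, and $\alpha,\tau,\epsilon,\Delta>0$.

Put
$$\beta=\alpha\tau,\qquad q=\frac1{\tau C},\qquad u=v-\frac{\beta q}2 .$$
For a constant conductance, this voltage shift is familiar from models with gap junctions [18]. Here it adds the input $-\beta^2q^2/4-\beta\dot q/2$, and (1) becomes

$$
\begin{aligned}
\dot r&=\Delta/\pi+2ur,\\
\dot u&=u^2-\pi^2r^2+\Big[\bar\eta-\tfrac14\beta(\beta-2)q^2-\tfrac{\beta q}{2\tau}\Big]+\Big[K-\tfrac12\beta\epsilon q\Big]r,\\
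\dot q&=q\,(1/\tau+\epsilon r-q).
\end{aligned}\tag{2}
$$

Thus ATP depletion changes both the effective excitability and the effective coupling.

## III. Stability analysis of the asynchronous states

**Theorem 1.** *If $\alpha\tau\le1$, then for all $K,\bar\eta\in\mathbb R$, every non-real eigenvalue at an equilibrium of (1) satisfies $\operatorname{Re}\lambda\le-\Delta/(\pi r)$, and a zero eigenvalue is algebraically simple. In particular, there are no Hopf or Bogdanov–Takens points.*

*If $\alpha\tau>1$, then for every $K$ and all sufficiently large $\bar\eta$, the equilibrium is unique and has two non-real eigenvalues with positive real part.*

*Proof.* At an equilibrium, $q=1/\tau+\epsilon r$ and $-2u=\nu:=\Delta/(\pi r)$. The characteristic polynomial is
$$
\Pi(\lambda)=\big[(\lambda+\nu)^2+4\pi^2r^2-2Kr\big](\lambda+q)+\beta\epsilon qr(\lambda+\beta q).
$$
Hence
$$
\operatorname{Im}\frac{\Pi(\lambda)}{\lambda+q}=\operatorname{Im}\lambda\,\Big[2(\operatorname{Re}\lambda+\nu)+\frac{\beta(1-\beta)\epsilon q^2r}{|\lambda+q|^2}\Big].
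$$
For $\beta\le1$, this gives the bound on non-real roots. The derivative of $\Pi(\lambda)/(\lambda+q)$ at zero is $2\nu+\beta(1-\beta)\epsilon r>0$, so a zero root is simple.

Equilibria solve $\bar\eta=\pi^2r^2-\nu^2/4-Kr+\beta^2q^2/4$. The right side is bounded above for bounded $r$, and increases to infinity for large $r$. So for large $\bar\eta$ the equilibrium is unique and $r$ is large. The coefficients of $\Pi=\lambda^3+c_2\lambda^2+c_1\lambda+c_0$ are then positive, and
$$
c_2c_1-c_0=2\nu\big[(\nu+q)^2+4\pi^2r^2-2Kr+\beta\epsilon qr\big]-\beta(\beta-1)\epsilon q^2r .
$$
For $\beta>1$, the first term is $O(r)$ and the subtracted term is positive and of order $r^3$. The Routh–Hurwitz criterion gives two roots with positive real part. They are non-real because the coefficients are positive. ∎

## IV. Seizures and pauses at strong coupling

### A. Scaling and energy balance

From now on, $\alpha,\tau,\epsilon,\Delta$ are fixed and $K\to\infty$. We parametrize negative mean excitabilities by $p>0$:

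$$
\bar\eta=-\Lambda^2,\qquad \Lambda=\Big(\frac{\Delta K^3}{\pi\epsilon^2\ell^2p}\Big)^{1/5},\qquad \ell=\tfrac45\ln K. \tag{3}
$$

Set
$$\delta=\frac{\pi\Lambda}K,\qquad \mu=\frac{\epsilon\ell\delta}\pi,\qquad \gamma=\frac1{\tau\Lambda\mu}.$$
For $p$ in a compact subset of $(0,\infty)$, we have $\delta\asymp(K\ln K)^{-2/5}$ and $\gamma\asymp(K\ln K)^{-1/5}$. Therefore

$$
\mu,\ \gamma,\ \delta/\mu\to0,\qquad \ell^{-1}\ln(1/\delta^2)\to1. \tag{4}
$$

Introduce $x=\Lambda^2/(Kr)$, $y=ux/\Lambda$ and the ATP level $s=C/\gamma$. With primes denoting derivatives in $\hat t=\Lambda t$, system (2) is exactly

$$
x'=-2y-p\mu^2x^2,\qquad y'=W-p\mu^2xy,\qquad s'=\mu\Big(1-\gamma s-\frac{s}{\ell x}\Big), \tag{5}
$$

where
$$
W=1-\kappa-(1+\varphi)x-\frac{\delta^2+y^2}{x},\qquad
\kappa=\frac{\beta\mu^2}{2\ell s},\qquad
\varphi=\mu^2\Big[\frac{\beta(\beta-2)}{4s^2}+\frac{\beta\gamma}{2s}\Big].
$$

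A *population spike* is a maximal time interval on which $Kr>2|\bar\eta|$, that is, $x<1/2$.

Define the energy $E$ and its rescaling $h$ by

$$
E=\mu^2h=\frac{\delta^2+y^2}{x}+(1+\varphi)(1-x)+(1-\kappa)\ln x. \tag{6}
$$

Since $E_x=W/x$ and $E_y=2y/x$,

$$
h'=-pQ+\mu^{-2}\big[(1-x)\varphi'-\kappa'\ln x\big],\qquad Q=xW+2y^2. \tag{7}
$$

The limit of (5) is $x'=-2y$, $y'=1-x-y^2/x$, with $s$ constant. This planar system has a saddle at $(1,0)$ with eigenvalues $\pm\sqrt2$, and a loop
$$
\Gamma:\quad y^2=x(x-1-\ln x),\qquad 0<x<1 .
$$
The upper half of $\Gamma$ leaves the saddle and reaches the singular point $(0,0)$ at a finite time. The lower half returns to the saddle. On $\Gamma$ the limit of $Q$ is $-x\ln x$, so the loss per loop is $pJ$, where
$$
J=\int_\Gamma(-x\ln x)\,d\hat t\in(0,\infty).
$$

Near the saddle, use the unstable and stable coordinates
$$\xi=y+\frac{1-x}{\sqrt2},\qquad \zeta=-y+\frac{1-x}{\sqrt2}.$$
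Fix a small $\rho>0$. Within the box $|\xi|,|\zeta|\le2\rho$, let $\Sigma_{\rm out}=\{\xi=\rho\}$ and $\Sigma_{\rm in}=\{\zeta=\rho\}$. The limiting energy is $-\xi\zeta$ plus terms of order at least three, so $(h,s)$ are coordinates on both sections for large $K$. Let $J_{\rm out}$ be the part of $J$ from the saddle to $\Sigma_{\rm out}$, and $J_{\rm in}$ the part from $\Sigma_{\rm in}$ to the saddle.

We say that functions depending on $K$ *converge analytically* near a real point if, for large $K$, they extend holomorphically to one complex neighborhood of it and converge uniformly there. All derivatives then converge, and the property is preserved by composition. By Vitali's theorem, it suffices to prove a uniform bound on a complex neighborhood and convergence at its real points. For complex $p$ near a positive value, the arguments of $\delta,\mu,\gamma$ are small, uniformly in $K$.

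### B. Pauses

During a pause, the orbit stays near the saddle while ATP recovers.

**Lemma 1.** *Let $0<U_0<S_0$ and $p_0>0$. For large $K$ and $(U,S,p)$ near $(U_0,S_0,p_0)$, there is an orbit segment in the box from $(A,U)\in\Sigma_{\rm in}$ to $(B,S)\in\Sigma_{\rm out}$. It lasts $(S-U+o(1))/\mu$ in the time $\hat t$. The energies converge analytically,*
$$A(U,S,p)\to pJ_{\rm in},\qquad B(U,S,p)\to-pJ_{\rm out},$$
*and $\partial_SA\ne0$ at real points.*

*Proof.* Put $T=(S_0-U_0)/\mu(p_0)$. Use as independent variable $\theta\in[0,T]$, where $s=U+(S-U)\theta/T$. Then
$$
\frac{d\hat t}{d\theta}=\frac{S-U}{\mu T}\Big(1-\gamma s-\frac s{\ell x}\Big)^{-1}.
$$
This factor is close to $1$, also for complex data near the base point. The equations become
$$\xi_\theta=\sqrt2\,\xi+f_1,\qquad \zeta_\theta=-\sqrt2\,\zeta+f_2 .$$
The holomorphic functions $f_i$ are $O(\mu^2)$ at $\xi=\zeta=0$. For small $\rho$, their Lipschitz constants in $(\xi,\zeta)$ on the complex box are at most $1/10$ in the maximum norm.

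The boundary conditions $\zeta(0)=\xi(T)=\rho$ give
$$
\begin{aligned}
\xi(\theta)&=\rho e^{-\sqrt2(T-\theta)}-\int_\theta^Te^{-\sqrt2(\vartheta-\theta)}f_1\,d\vartheta,\\
\zeta(\theta)&=\rho e^{-\sqrt2\theta}+\int_0^\theta e^{-\sqrt2(\theta-\vartheta)}f_2\,d\vartheta .
\end{aligned}
$$
The right side is a contraction on continuous paths in the box. For a large constant $c$, it preserves the bound

$$
|\xi|,|\zeta|\le2\rho\,(e^{-\theta}+e^{-(T-\theta)})+c|\mu|^2. \tag{8}
$$

Its fixed point therefore satisfies (8) and is holomorphic in the data.

At $\theta=T/2$, formulas (6) and (8) give $E=\delta^2+O(\mu^4)$, so $h\to0$ there. In the box, $\varphi'$ and $\kappa'$ are $O(\mu^3)$. Thus (7) gives $h_\theta=O(|\xi|+|\zeta|+|\mu|^2)$. Since $T=O(1/|\mu|)$, integration shows that $A$ and $B$ are uniformly bounded.

For real data, (8) forces the two ends of the segment to converge to the incoming and outgoing branches of $\Gamma$. The terms $\varphi'$, $\kappa'$ and $c\mu^2$ contribute $O(\mu)$ to the change of $h$. Dominated convergence for the remainder gives the stated limits.

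Finally, $\xi_\theta>0$ whenever $\xi=\rho$. The segment therefore meets $\Sigma_{\rm out}$ only at its end, and transversally. The exit level is thus a smooth function $S_{\rm exit}$ of the entry point. Differentiating $S_{\rm exit}(A(U,S,p),U)=S$ in $S$ gives $\partial_SA\ne0$. ∎

### C. Seizures

Define

$$
\Phi(s)=\frac{\beta}{2s}+\frac{\beta(\beta-2)}{4s^2},\qquad
D_n(S,p)=\Phi(e^{-n\epsilon}S)-\Phi(S)-npJ. \tag{9}
$$

The first term of $\Phi$ comes from the effective coupling in (2), and the second from the effective excitability. The next lemma identifies $D_n$ as the net energy gain over $n$ population spikes.

**Lemma 2.** *Let $n\ge1$ and $S_0,p_0>0$, and suppose that*

$$
D_j(S_0,p_0)<0\qquad(1\le j<n). \tag{10}
$$

*For large $K$ and $(h,S,p)$ near $(-p_0J_{\rm out},S_0,p_0)$, the orbit from $(h,S)\in\Sigma_{\rm out}$ makes exactly $n$ population spikes and then arrives at a point $(h^+,S^+)\in\Sigma_{\rm in}$. Analytically,*
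$$
h^+\to h+p(J_{\rm out}+J_{\rm in})+D_n(S,p),\qquad S^+\to e^{-n\epsilon}S .
$$
*The passage lasts $O(\ln(1/\mu))$ in the time $\hat t$. Over each population spike, $\int r\,dt\to1$.*

We call this passage an *$n$-spike seizure*.

*Proof.* Choose a small $y_0>0$, and cut $\Gamma$ at the two sections and at the four points where $|y|=y_0$. At these four points $E_x\neq0$, so $(h,s)$ are again coordinates on the cuts. We prove analytic convergence of the transition map for three kinds of pieces. Constants may depend on the base point.

*Regular arcs.* Near a compact arc of $\Gamma$ with $0<x<1$, the vector field converges holomorphically and the transit time is bounded. Bounded $h$ implies $E\to0$, so the orbit converges to the arc. Moreover, $s'=O(\mu)$ and $h'=-pQ+O(\mu)$. In the limit, $s$ is unchanged and $h$ decreases by the arc's share of $pJ$.

*The peak of a population spike.* Here $x$ is small, and we use $y$, decreasing from $y_0$ to $-y_0$, as independent variable. Put
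$$L=-\ln(\delta^2+y^2),\qquad P=(\delta^2+y^2)/x .$$
We have $|\delta^2+y^2|\asymp|\delta|^2+y^2$. Hence $\operatorname{Re}L$ is large, $\operatorname{Im}L$ is bounded, and $|L|\le2\ell$. Equation (6) reads
$$
P=(1-\kappa)(L+\ln P)+E-(1+\varphi)(1-e^{-L}/P).
$$
As long as $|E|\le1$ and $\ln s$ is bounded, the right side is a contraction of the disc $|P-L|\le|L|/2$. It determines $P=L+O(\ln|L|)$ holomorphically. In particular,
$$y'=-P+O(1),\qquad \ln x=-L+O(\ln|L|).$$

Equations (5) and (7) now give

$$
\frac{d\ln s}{dy}=\frac{\epsilon}{\pi}\,\frac{\delta}{\delta^2+y^2}\Big(1+O\big(|L|^{-1}\big)\Big)+O(\mu), \tag{11}
$$

$$
\frac{dh}{dy}=-\frac{pQ}{y'}+(1-x)\frac{d}{dy}\Big[\frac{\beta(\beta-2)}{4s^2}+\frac{\beta\gamma}{2s}\Big]-\frac{\ln x}{\ell}\,\frac{d}{dy}\Big[\frac{\beta}{2s}\Big]. \tag{12}
$$

By (11), the total variation of $\ln s$ is at most an absolute multiple of $\epsilon$, plus $o(1)$. The quantities $Q/y'$, $x$ and $(\ln x)/\ell$ are bounded, so (12) bounds the variation of $h$. The assumed bounds on $E$ and $s$ therefore persist. The solution exists on the whole interval, and is bounded and holomorphic in its data.

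For real data, the measure $\delta\,dy/[\pi(\delta^2+y^2)]$ has total mass $1+o(1)$. All but $o(1)$ of this mass lies in $|y|\le\delta\ell$. There, by (4),
$$x\to0,\qquad L/\ell\to1,\qquad -(\ln x)/\ell\to1$$
uniformly. Thus (11) multiplies the entry level $s$ by $e^{-\epsilon}+o(1)$. The last two terms of (12) integrate to $\Phi(e^{-\epsilon}s)-\Phi(s)+o(1)$. By dominated convergence, the first term gives this piece's share of $-pJ$.

Since $r\,dt=\delta\,d\hat t/(\pi x)$, the same calculation gives $\int r\,dt\to1$. The regular arcs add only $O(\delta)$.

*The turn between population spikes $j$ and $j+1$.* Here $x$ is near $1$, and $y$ increases from $-y_0$ to $y_0$. Let $D=D_j(S_0,p_0)<0$. Inductively, the preceding pieces deliver
$$h=D+O(y_0)+o(1)$$
at the base point. By choosing $y_0$ and the neighborhood small, we may assume that $|h-D|<|D|/4$ on entry.

As long as $|h-D|\le|D|/2$, the number $Z=y^2-\mu^2h$ satisfies $\operatorname{Re}Z\asymp|Z|\asymp y^2+|\mu|^2$. With $z=1-x$, equation (6) becomes
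$$
z^2/2=Z+\delta^2+O(|z|^3+|\mu|^2|z|).
$$
Because $\delta/\mu\to0$, Rouché's theorem gives a holomorphic root
$$z=\sqrt{2Z}\,\big(1+O(y_0)+o(1)\big).$$
Also $y'=z+O(y^2+|\mu|^2)$ and $Q=O(|z|)$. Consequently,
$$
\Big|\frac{dh}{dy}\Big|\le c,\qquad \Big|\frac{ds}{dy}\Big|\le\frac{c|\mu|}{|y|+|\mu|},
$$
with $c$ independent of $y_0$. If $2cy_0<|D|/4$, then $h$ stays in its disc and the turn is completed. The transition is bounded and holomorphic. For real data it lasts $O(\ln(1/\mu))$ and changes $s$ by $o(1)$. By dominated convergence, $h$ decreases in the limit by this piece's share of $pJ$.

Composing the pieces, the changes of $\Phi$ telescope and the total loss is $p(nJ-J_{\rm out}-J_{\rm in})$. Each loop crosses $x=1/2$ exactly twice, transversally and on regular arcs. This proves the lemma. ∎

### D. Matching consecutive seizures

Consider a pause from level $U$ to level $S$, followed by an $n$-spike seizure. Define
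$$
\begin{aligned}
F_n(U,S,p)&=S^+\big(B(U,S,p),S,p\big),\\
\Psi_n(U,S,\bar S,p)&=h^+\big(B(U,S,p),S,p\big)-A\big(F_n(U,S,p),\bar S,p\big).
\end{aligned}
$$
The orbit continues with the pause from $\bar U$ to $\bar S$ precisely when

$$
\bar U=F_n(U,S,p),\qquad \Psi_n(U,S,\bar S,p)=0. \tag{13}
$$

These equations are exact. By Lemmas 1 and 2,

$$
F_n\to e^{-n\epsilon}S,\qquad \Psi_n\to D_n(S,p) \tag{14}
$$

analytically near any point satisfying (10), $0<U<S$ and $e^{-n\epsilon}S<\bar S$.

## V. Chaotic seizure dynamics

### A. Arbitrary sequences of seizures

**Theorem 2.** *Fix any $\alpha,\tau,\epsilon,\Delta>0$ and $N\ge2$. There is $p_N>0$ with the following property. Let $I\subset(0,p_N)$ be a compact interval, let $K$ be sufficiently large, and let $\bar\eta$ be given by (3) with $p\in I$. Then (1) has a compact invariant set on which the flow is a suspension of the full shift on $\{1,\dots,N\}$.*

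*The orbit coded by $(n_j)_{j\in\mathbb Z}$ alternates between pauses and seizures, and its $j$th seizure has exactly $n_j$ population spikes. In the original time, pauses have length of order $(K\ln K)^{-1/5}$, while seizures last $O(K^{-3/5}(\ln K)^{7/5})$.*

In particular, the flow has positive topological entropy and infinitely many periodic orbits.

*Proof.* Substituting $S=\beta w/(2pJ)$ in (9) gives
$$
\frac{D_n}{npJ}=\frac{w_n}{w}-1+O(p),\qquad w_n=\frac{e^{n\epsilon}-1}{n},
$$
in $C^1$ on compact subsets of $w>0$. For small $p$ and $n\le N$, the function $D_n$ therefore has a simple zero
$$s_n=\frac{\beta}{2pJ}\big(w_n+O(p)\big).$$
The numbers $w_n$ increase strictly with $n$, so (10) holds at $s_n$. Furthermore,
$$
e^{-n\epsilon}w_n=\frac{1-e^{-n\epsilon}}n<\epsilon<w_k\qquad(n,k\ge1).
$$
Hence $e^{-n\epsilon}s_n<s_k$ for all $n,k\le N$ when $p$ is small. These requirements determine $p_N$. Thus (14) applies to every succession of symbols, uniformly for $p\in I$.

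Fix a sequence $(n_j)$. Consider the ball of small radius $\varrho$, in the supremum norm, of sequences $(U_j,S_j)$ centered at $(e^{-n_{j-1}\epsilon}s_{n_{j-1}},\,s_{n_j})$. On this ball define
$$
(U_j,S_j)\longmapsto\Big(F_{n_{j-1}}(U_{j-1},S_{j-1},p),\ \ S_j-\frac{\Psi_{n_j}(U_j,S_j,S_{j+1},p)}{\partial_SD_{n_j}(s_{n_j},p)}\Big).
$$
By (14), this map converges in $C^1$ to one that fixes the center and has Lipschitz constant at most $e^{-\epsilon}$, provided $\varrho$ is small. Only finitely many functions occur. So for large $K$, uniformly in the symbol sequence, it is a contraction of the ball. Its fixed point solves (13) for every $j$, and gives a complete orbit with the prescribed seizures.

The fixed point is the uniform limit of the iterates of the center. Each coordinate of each iterate depends on finitely many symbols. The starting point of seizure number zero therefore depends continuously on the sequence. By uniqueness, shifting the sequence advances the orbit by one seizure.

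The durations follow from the two lemmas. Since pauses are much longer than seizures, the sequence can be read from the orbit, so the coding is injective. The time between successive seizures depends continuously on the sequence by transversality. This gives the suspension. ∎

### B. The Hénon limit and attractors

For $\beta<2$, the two terms of $\Phi$ have opposite signs, and the gain
$$
D_n=\frac{\beta(e^{n\epsilon}-1)}{2S}-\frac{\beta(2-\beta)(e^{2n\epsilon}-1)}{4S^2}-npJ
$$
has a nondegenerate maximum in $S$. This maximum is a double zero at

$$
S^*=(2-\beta)(e^{n\epsilon}+1),\qquad p^*=\frac{\beta\tanh(n\epsilon/2)}{4(2-\beta)\,nJ}. \tag{15}
$$

An invariant probability measure is *physical* if it gives the time averages of continuous observables for a set of initial conditions of positive Lebesgue measure. We use the following result.

**Berger's theorem** ([17], Theorem 0.1). *There are $a_0>-2$ and $b_0>0$ such that, if $G:\mathbb R^3\to\mathbb R^2$ has $C^2$ norm less than $b_0$, then for a positive-measure set of $a\in[-2,a_0]$ the map*
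$$(X,Y)\mapsto(X^2+a,0)+G(X,Y,a)$$
*has an ergodic physical Sinai–Ruelle–Bowen measure. In particular, this measure has a positive Lyapunov exponent.*

**Theorem 3.** *Fix $\alpha,\tau,\epsilon,\Delta>0$ with $\alpha\tau<2$. Let $n=1$, or let $n$ be sufficiently large in terms of $\epsilon$. Let $\bar\eta$ be given by (3). For large $K$, there are a Poincaré map of (1) consisting of one pause and one $n$-spike seizure, coordinates $(X,Y)$ for it, and a nonconstant affine function $a$ of $p$, such that the map converges as $K\to\infty$ to*

$$
(X,Y)\longmapsto\big(X^2+a-e^{-n\epsilon}Y,\ X\big). \tag{16}
$$

*The convergence holds with all derivatives on bounded sets of $(X,Y,a)$. On such sets, $p\to p^*$. Moreover, for every sufficiently large $K$:*

1. *For an open interval of $\bar\eta$, system (1) has an asymptotically stable periodic orbit with $n$ population spikes per period.*
2. *If $n$ was chosen sufficiently large, then for a set of $\bar\eta$ of positive Lebesgue measure, the flow has an ergodic physical measure with a positive Lyapunov exponent. Its typical orbits alternate between pauses and $n$-spike seizures.*

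*Proof.* Write $b=e^{-n\epsilon}$.

*Step 1: the seizure does not end early.* We check (10) at $(S^*,p^*)$. There is nothing to check for $n=1$. Put $t_j=e^{j\epsilon}/(e^{n\epsilon}+1)$ and $D_0=0$. Then
$$
\frac{4(2-\beta)}\beta\,(D_j-D_{j-1})=(1-e^{-\epsilon})\,t_j\big[2-(1+e^{-\epsilon})t_j\big]-\frac{\tanh(n\epsilon/2)}n .
$$
The right side is a strictly concave function evaluated at increasing points $t_j$. At $j=n$ it tends to $(1-e^{-\epsilon})^2>0$ as $n\to\infty$. The increments sum to $D_n=0$. For large $n$, they must therefore consist of negative terms, at most one zero, and then positive terms. Every proper partial sum is negative, which is (10).

Thus (14) holds near $(bS^*,S^*,S^*,p^*)$. We drop the index $n$ from $F$ and $\Psi$.

*Step 2: an exact periodic orbit.* Consider the three equations
$$
F(U,S,p)=U,\qquad \Psi(U,S,S,p)=0,\qquad \Psi_S(U,S,S,p)=0,
$$
where $\Psi_S$ is the derivative in the second argument. Their limits are $bS=U$, $D_n=0$ and $\partial_SD_n=0$. The root $(bS^*,S^*,p^*)$ is nondegenerate, because $\partial_pD_n=-nJ$ and $\partial_S^2D_n\ne0$. Hence there is a real solution $(U_K,S_K,p_K)$ converging to it. All derivatives below are evaluated at this solution.

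Since $\partial_SA\ne0$, the pair $(U,S)$ gives coordinates on an open subset of $\Sigma_{\rm in}$, and $\Psi_{\bar S}\ne0$. In these coordinates, (13) defines a Poincaré map. At $p=p_K$ it has the fixed point $(U_K,S_K)$, with determinant $F_S\Psi_U/\Psi_{\bar S}$.

*Step 3: the determinant.* The divergence of (1) is $4u-1/\tau-\epsilon r$. On a periodic orbit, $\oint2u\,dt=-\oint\Delta/(\pi r)\,dt$. By Liouville's formula, the determinant is therefore
$$
\exp\Big[-\oint\Big(\frac{2\Delta}{\pi r}+\frac1\tau+\epsilon r\Big)dt\Big]
=\exp\Big[-\oint\Big(2p\mu^2x+\mu\gamma+\frac{\mu}{\ell x}\Big)d\hat t\Big].
$$
The rescaled period is $O(1/\mu)$ and $x$ is bounded, so the first two terms contribute $o(1)$. Outside the population spikes, the last term contributes $O(1/\ell)$. Within them, it contributes $n\epsilon+o(1)$ by Lemma 2. The determinant thus tends to $b$. Since $F_S\to b$, we obtain

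$$
\Psi_U/\Psi_{\bar S}\to1. \tag{17}
$$

*Step 4: rescaling.* Let $\sigma=-2\Psi_{\bar S}/\Psi_{SS}$. This number is nonzero, and tends to zero by (14). Set
$$
S=S_K+\sigma X,\qquad U=U_K+b\sigma Y,\qquad p=p_K+\frac{\sigma^2\Psi_{SS}}{2\Psi_p}\,a,
$$
and define $\bar X,\bar Y$ from $\bar S,\bar U$ in the same way.

By (14), every second derivative of $\Psi$ in $(U,S,\bar S)$ other than $\Psi_{SS}$ tends to zero. The derivatives $\Psi_{SS}$ and $\Psi_p$ have nonzero limits, and derivatives of each order are uniformly bounded nearby. Taylor's formula and (17) give
$$
\frac{2\Psi}{\sigma^2\Psi_{SS}}=X^2+a-bY-\bar X+o(1),\qquad
\bar Y=\frac{F-U_K}{b\sigma}=X+o(1).
$$
The errors are holomorphic, and tend to zero uniformly on bounded complex sets. Rouché's theorem solves $\Psi=0$ for $\bar X$, and Cauchy's estimates give (16) with all derivatives.

*Step 5: attractors.* At $a=0$, the origin is a fixed point whose multipliers tend to $\pm i\sqrt b$. It is attracting for large $K$ and persists for nearby $a$. This proves the first assertion.

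For the second, replace $Y$ by $\sqrt b\,Y$. The map becomes $(X^2+a,0)+G$, with
$$G=\sqrt b\,(-Y,X)+o(1)\quad\text{in } C^2([-4,4]^3).$$
Fix a diffeomorphism $\chi:\mathbb R\to(-4,4)$ with bounded derivatives that is the identity on $[-3,3]$. Replace $G$ by $G(\chi(X),\chi(Y),\chi(a))$. Choosing first $n$ and then $K$ large makes this globally defined perturbation small enough for Berger's theorem.

For the modified map with $a\ge-2$, orbits that enter $|X|>3$ escape to infinity, and all orbits escape if $a>1$. Every other orbit lies in $[-3,3]^2$ after one iterate, where the modification has no effect. On $|X|\le3$, the modified map is the Poincaré map composed with $(X,Y)\mapsto(X,\chi(Y))$, so it is a local diffeomorphism. It therefore sends the basin of Berger's measure to a positive-measure subset of that square.

The measure is thus physical for the original Poincaré map. Its suspension is an ergodic physical measure for (1) with a positive Lyapunov exponent. Finally, $a\mapsto\bar\eta$ is a diffeomorphism onto its image, so the parameter set has positive measure. ∎

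## VI. Summary and discussion

The product $\alpha\tau$ enters the dynamics of (1) at two values. Oscillatory instability of an asynchronous state is possible exactly when $\alpha\tau>1$. At strong coupling, the limiting energy gained during a seizure has a maximum as a function of the initial ATP level exactly when $\alpha\tau<2$. Simple zeros of the energy balance give arbitrary seizure sequences, and double zeros give the Hénon family. Its Jacobian $e^{-n\epsilon}$ is the limiting fraction of ATP that survives a seizure.

For the values $\alpha=\epsilon=\Delta=1$ used in [1], there are no Hopf points when $\tau\le1$. Yet every such $\tau$ admits stable periodic seizures and chaotic attractors for suitable $K$ and $\bar\eta$. These states cannot be found by continuing periodic orbits from Hopf points at that production rate.

The results concern the mean-field equations, not finite networks. We have not estimated how large $K$ must be, and make no claim of chaos at the couplings $K=10$ and $15$ studied in [1]. The orbits constructed have high firing rates and low ATP levels, and their pauses follow a branch of saddles. The invariant set in Theorem 2 exists over a range of $\bar\eta$ of fixed relative width, but is not claimed to attract. The windows in Theorem 3 have relative width tending to zero, as does the relative variation of the ATP level at seizure onset on its attractors.

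It remains open whether chaotic attractors also exist for every $\alpha\tau\ge2$, where $D_n$ is monotone in $S$ and our tangency disappears. It would also be useful to determine the smallest coupling that permits a seizure when $\alpha\tau\le1$.

## Data availability

No numerical data are used in this work.

## References

1. S. Eydam, I. Franović and L. Kang, "Control of seizure-like dynamics in neuronal populations with excitability adaptation related to ketogenic diet," arXiv:2402.04388.
2. E. Montbrió, D. Pazó and A. Roxin, "Macroscopic description for networks of spiking neurons," Phys. Rev. X **5**, 021028 (2015).
3. G. Contreras-Aso, F. J. Marín-Rodríguez and G. B. Mindlin, "Torus breakdown and collective chaos in heterogeneously forced excitatory–inhibitory neural populations with cascaded synapses," arXiv:2611.32826.
4. D. Pazó and E. Montbrió, "From quasiperiodic partial synchronization to collective chaos in populations of inhibitory neurons with delay," Phys. Rev. Lett. **116**, 238101 (2016).
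5. B. Pietras, P. Clusella and E. Montbrió, "Low-dimensional model for adaptive networks of spiking neurons," arXiv:2410.03657.
6. R. Gast, H. Schmidt and T. R. Knösche, "A mean-field description of bursting dynamics in spiking neural networks with short-term adaptation," Neural Comput. **32**, 1615 (2020).
7. A. Ferrara, D. Angulo-Garcia, A. Torcini and S. Olmi, "Population spiking and bursting in next generation neural masses with spike-frequency adaptation," arXiv:2210.04673.
8. H. Taher, D. Avitabile and M. Desroches, "Bursting in a next generation neural mass model with synaptic dynamics: a slow-fast approach," arXiv:2109.06757.
9. D. Avitabile, M. Desroches and G. B. Ermentrout, "Cross-scale excitability in networks of synaptically-coupled quadratic integrate-and-fire neurons," arXiv:2203.08634.
10. D. Terman, "Chaotic spikes arising from a model of bursting in excitable membranes," SIAM J. Appl. Math. **51**, 1418 (1991).
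11. A. J. Homburg, H. Kokubu and M. Krupa, "The cusp horseshoe and its bifurcations in the unfolding of an inclination-flip homoclinic orbit," Ergodic Theory Dynam. Systems **14**, 667 (1994).
12. V. Naudot, "Strange attractor in the unfolding of an inclination-flip homoclinic orbit," Ergodic Theory Dynam. Systems **16**, 1071 (1996).
13. L. P. Shilnikov, "On a Poincaré–Birkhoff problem," Math. USSR-Sb. **3**, 353 (1967).
14. R. Camassa, G. Kovačič and S.-K. Tin, "A Melnikov method for homoclinic orbits with many pulses," Arch. Ration. Mech. Anal. **143**, 105 (1998).
15. J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations* (Cambridge University Press, 1993).
16. L. Mora and M. Viana, "Abundance of strange attractors," Acta Math. **171**, 1 (1993).
17. P. Berger, "Abundance of non-uniformly hyperbolic Hénon-like endomorphisms," Astérisque **410** (2019); arXiv:0903.1473.
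18. B. Pietras and E. Montbrió, "Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions," arXiv:2409.18278.
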